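# Rate control with gradually adapting users: stability without separation of time-scales

Claude

*Autonomous unpublished manuscript*

Kelly, Maulloo and Tan proved that their primal and dual rate control algorithms are globally stable when users' payments are either fixed or instantly optimal, and asked what happens at other speeds of adaptation. This paper treats the question for their single-path model without delays or noise, on an arbitrary network, with strictly concave utilities whose derivatives fall from infinity to zero. If each user moves its payment towards the nearer of two natural targets, then both algorithms are globally stable for all gains and all constant speeds. The same holds for lagged best response when the elasticity of demand is at most two. If speeds may vary arbitrarily with time, subject only to having infinite integrals, there is a sharp threshold. With weighted $\alpha$-fair utilities the primal algorithm is then stable on every network if and only if $\alpha\le1$, and the dual algorithm if and only if $\alpha\ge1$.

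**Keywords:** elastic traffic, Hilbert matrix, Lyapunov function, proportionally fair pricing, tatonnement, user adaptation.

## Introduction

Proportionally fair pricing divides the allocation of bandwidth between two parties. Each user chooses a payment per unit time, and the network converts payments into rates [1]. Kelly, Maulloo and Tan [2] gave two decentralized algorithms for the network's task, and their Theorems 1 and 3 establish global stability when payments are fixed. They extended these theorems to users who reoptimize instantaneously, and left other speeds of adaptation as an open question.

The intermediate case matters because a network cannot dictate how quickly its users react. Some will be slower than the rate control algorithm, some faster, and some will adapt in bursts. Payments then become state variables, and the objective functions used in [2] need no longer increase along trajectories. In this paper we extend both stability theorems to such users, and identify which smooth utility functions guarantee stability whatever the timing of their reactions.

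Earlier analyses of payment updates typically let the allocation settle between updates. La and Anantharam [3] proved convergence in this setting for a single bottleneck. Akhil and Sundaresan [4] treated general networks, with the network's optimization problem solved at each iteration. Wen and Arcak [5] showed that flow control algorithms can be analysed as interconnections of passive systems. Our first theorem follows their approach; its new ingredient is an inequality establishing the required property for nonlinear payment rules.

The closest work on the rules themselves concerns proportional response in Fisher markets [6], where prices clear immediately. For utilities with constant elasticity of substitution, Cheung, Cole and Tao [7] use proportional response for substitutes and best response for complements, and measure the progress of synchronous updates by a relative entropy of payments. Our cautious rule extends this choice of targets to general utilities of a single rate. Kolumbus, Levy and Nisan [8] allow adversarial schedules in linear Fisher markets. Ghosh [9] proves convergence of continuous best response, at unequal constant speeds, for strategic bidders sharing one instantly allocated resource, and observes that time-varying speeds can destroy convergence in concave games. Here users take prices as given, and the network has dynamics of its own.

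The next section sets out the model and summarizes the results. The following three sections contain the proofs, for steady adaptation, for arbitrary speeds, and for instability. We end with examples and some open questions.

## Outline of results

### The basic model

Let $J$ be a finite set of resources and $R$ a finite set of users. User $r$ has a route, a non-empty subset of $J$ also written $r$, and every resource lies on some route. Given rates $x_r$, payments $w_r$ and resource prices $\mu_j$, write

$$y_j=\sum_{r:j\in r}x_r,\qquad \nu_r=\sum_{j\in r}\mu_j,\qquad \lambda_r=\frac{w_r}{x_r}$$

for the loads, route prices and charges per unit flow. The *primal algorithm* of [2] is

$$\dot x_r=\kappa_r(w_r-x_r\nu_r),\qquad \mu_j=p_j(y_j),\tag{1}$$

where $p_j$ is continuous, non-negative, non-decreasing and not identically zero. The *dual algorithm* is

$$\dot\mu_j=\kappa_j\big(y_j-q_j(\mu_j)\big),\qquad x_r=w_r/\nu_r,\tag{2}$$

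where $q_j$ is continuous and strictly increasing, with $q_j(0)=0$. The gains $\kappa_r,\kappa_j$ are arbitrary positive constants.

Throughout, the utility $U_r$ is strictly concave and continuously differentiable on $(0,\infty)$, with $U_r'(0+)=\infty$ and $U_r'(\infty)=0$. The demand function $D_r$ is the inverse of $U_r'$. The objectives associated with the two algorithms are

$$\mathcal U(x)=\sum_rU_r(x_r)-\sum_j\int_0^{y_j}p_j,\qquad
\mathcal V(\mu)=\sum_r\int_1^{\nu_r}D_r-\sum_j\int_0^{\mu_j}q_j.\tag{3}$$

Both are strictly concave. Each partial derivative is negative when its variable is large and, on bounded sets, positive when it is small, so each objective has a unique, interior, maximum. This determines the *optimum* of the corresponding algorithm, marked by an asterisk, at which

$$\lambda_r^*=\nu_r^*=U_r'(x_r^*),\qquad w_r^*=\lambda_r^*x_r^*.$$

### User adaptation

Suppose that user $r$ moves its payment towards a target $T_r$ at a locally integrable *speed* $\gamma_r(t)\ge0$:

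$$\dot w_r=\gamma_r(t)\big(T_r(x_r,\lambda_r)-w_r\big).\tag{4}$$

The state is $(x,w)$ for the primal algorithm and $(\mu,w)$ for the dual. A trajectory is any absolutely continuous solution with a positive initial state. We call the optimum *globally stable* if it is Lyapunov stable and every trajectory converges to it.

We consider three rules, and omit the subscript $r$.

- The *best response rule* has $T=\lambda D(\lambda)$. This maximizes $U(w/\lambda)-w$, the user's problem in [2].
- The *marginal value rule* has $T=xU'(x)$.
- The *cautious rule* uses whichever of these two targets is nearer to $w$.

The first two targets lie on the same side of $w$, since $D(\lambda)-x$ has the sign of $U'(x)-\lambda$. More generally, call a rule *consistent* if $T$ is continuous and $T-w$ has this sign. All three rules are consistent, and each uses only the user's own utility, rate and payment.

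We measure the curvature of $U$ by the positive quotients

$$\alpha=-\frac{\log U'(x)-\log U'(x')}{\log x-\log x'},\qquad x\ne x'.\tag{5}$$

These are constant for the weighted $\alpha$-fair utilities, $U'(x)\propto x^{-\alpha}$, of Mo and Walrand [10]. In general $1/\alpha$ is an elasticity of demand. Define the *sensitivity* $k$ of the three rules to be, respectively,

$$\sup|1-1/\alpha|,\qquad \sup|1-\alpha|,\qquad \sup\big(1-\min\{\alpha,1/\alpha\}\big),\tag{6}$$

with suprema over all the quotients (5). The cautious rule has $k\le1$ for every utility.

### Stability and instability

Theorem 1 shows that both algorithms are globally stable if each user follows one of the three rules, with $k_r\le1$, and its speed stays between positive bounds whose ratio is at most $1/k_r$. No relation is needed between the speeds of different users, or between speeds and gains. In particular, cautious users with any utilities may adapt at any constant speeds.

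Theorem 2 allows any consistent rules and any speeds with infinite integrals. The primal algorithm is then globally stable if every $xU_r'(x)$ is non-decreasing, and the dual algorithm if every $xU_r'(x)$ is non-increasing.

Theorem 3 is the converse. If a twice continuously differentiable utility with $U''<0$ violates the relevant monotonicity, then some network of users with rescaled copies of that utility is unstable under smooth, positive, periodic speeds.

## Steady adaptation

In this section we prove an inequality for one user, and then sum it over the network.

### A single user

**Lemma 1** *Consider one of the three rules, with sensitivity $k$. Let $\lambda^*=U'(x^*)$ and $w^*=\lambda^*x^*$, and suppose that $g\ge1$ and $kg\le1$. Then for all positive $(x,\lambda)\ne(x^*,\lambda^*)$, with $w=x\lambda$,*

$$\Delta:=g\,(w-w^*)\Big(\frac Tw-1\Big)+(x-x^*)(\lambda-\lambda^*)<0.\tag{7}$$

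**Proof.** Choose units so that $x^*=\lambda^*=1$. Put $c=T/w$, so that $c$ is either $U'(x)/\lambda$ or $D(\lambda)/x$. The statement is symmetric under the exchange of $x$ with $\lambda$ and $U'$ with $D$, which inverts $\alpha$ and interchanges the first two rules.

If $x=1$ then $w=\lambda\neq1$ and $c-1$ has the sign of $1-\lambda$, so $\Delta<0$. The case $\lambda=1$ is symmetric.

Suppose next that $x$ and $\lambda$ lie on the same side of 1, and let $s$ be the one nearer to 1. If both exceed 1 then $U'(x)<1$ and $D(\lambda)<1$, so $c<1/s<1$. If both are below 1 then likewise $c>1/s>1$. In either case $(w-1)(c-1)<0$, and as $g\ge1$,

$$\Delta\le(w-1)(c-1)+(x-1)(\lambda-1)=(w-1)\Big(c-\frac1s\Big)-\frac{(s-1)^2}{s}<0.$$

Finally suppose that they lie on opposite sides of 1. The second term of (7) is negative, so we may assume $(w-1)(c-1)>0$. Write $\{x,\lambda\}=\{s,z\}$, with $z$ on the same side of 1 as $w$. Then

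$$|\log z|=|\log s|+|\log w|,\qquad |\log T|=|\log c|+|\log w|.\tag{8}$$

We claim that $|\log T|\le k|\log z|$. With $\alpha$ the quotient (5) for the points $x$ and 1,

$$\log\big(xU'(x)\big)=(1-\alpha)\log x.$$

Since $|\log x|\le|\log z|$, this proves the claim for the marginal value rule, and symmetry gives it for best response. For the cautious rule we may assume, by symmetry, that $z=x$. Now $T$ lies between $w$ and $xU'(x)$, and $w$ lies strictly between 1 and $T$. Hence $(1-\alpha)\log x$ has the sign of $\log x$ and modulus at least $|\log T|$. Thus $0<1-\alpha\le k$, and the claim follows.

As $k\le1$, the claim and (8) give $|\log c|\le k|\log s|$. If $s<1$ then $0<c-1\le s^{-k}-1\le k(1-s)/s$, and so

$$g(w-1)(c-1)\le(1-s)(z-1/s)<(1-s)(z-1).$$

If $s>1$ then $0<1-c\le k\log s\le k(s-1)$, and so

$$g(1-w)(1-c)\le(s-1)(1-sz)<(s-1)(1-z).$$

In both cases $\Delta<0$. □

### Global stability

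**Theorem 1** *Suppose that each user $r$ follows one of the three rules, with sensitivity $k_r$, and that there are constants $\gamma_r^\pm$ with*

$$0<\gamma_r^-\le\gamma_r(t)\le\gamma_r^+<\infty,\qquad k_r\gamma_r^+\le\gamma_r^-.\tag{9}$$

*Then the optimum is globally stable, both for the primal system (1), (4) and for the dual system (2), (4).*

**Proof.** Let $h(z,z^*)=z-z^*-z^*\log(z/z^*)$, the function familiar from Lotka–Volterra systems [11]. Let $\Delta_r$ be the expression (7) for user $r$, with $g=g_r(t)=\gamma_r(t)/\gamma_r^-$. Lemma 1 applies by (9), and the first term of $\Delta_r$ is the time derivative of $h(w_r,w_r^*)/\gamma_r^-$.

For the primal system put

$$W=\sum_r\frac{h(x_r,x_r^*)}{\kappa_r}+\sum_r\frac{h(w_r,w_r^*)}{\gamma_r^-}.$$

The first sum has derivative $\sum_r(x_r-x_r^*)(\lambda_r-\nu_r)$. Since $\lambda_r^*=\nu_r^*$,

$$\dot W=\sum_r\Delta_r-\sum_j(y_j-y_j^*)\big(p_j(y_j)-p_j(y_j^*)\big).\tag{10}$$

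For the dual system put

$$W=\sum_j\frac{(\mu_j-\mu_j^*)^2}{2\kappa_j}+\sum_r\frac{h(w_r,w_r^*)}{\gamma_r^-}.$$

Here $\lambda_r=\nu_r$ and $y_j^*=q_j(\mu_j^*)$, and so

$$\dot W=\sum_r\Delta_r-\sum_j(\mu_j-\mu_j^*)\big(q_j(\mu_j)-q_j(\mu_j^*)\big).\tag{11}$$

In both cases $W$ vanishes at the optimum, while elsewhere $W>0$ and $\dot W<0$. Thus the optimum is stable.

Each trajectory stays in a compact subset of the positive orthant. For the primal system this follows from the bound on $W$. For the dual system that bound confines $w$ to such a set and bounds $\mu$ above. The rates, and hence the loads, are therefore bounded away from zero, so $\dot\mu_j>0$ whenever $\mu_j$ is small enough.

The right hand sides of (10) and (11) are continuous in the state and in $(g_r)$, which ranges over a compact box. Along a trajectory $\dot W$ is therefore bounded away from zero as long as $W$ is. Hence $W\to0$. □

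If $U_r(x)=\bar w_r\log x$ then all three targets equal $\bar w_r$, and a payment started at $\bar w_r$ stays there. Theorem 1 thus contains the stability and convergence assertions of Theorems 1 and 3 of [2].

## Adaptation at arbitrary speeds

We next remove the bounds (9). This needs a Lyapunov function that does not involve the speeds. We obtain one from a convex conjugate, as in Hopfield's energy function for neural networks [12].

**Theorem 2** *Suppose that each user follows a consistent rule and that $\int_0^\infty\gamma_r(t)\,dt=\infty$. If every $xU_r'(x)$ is non-decreasing, the optimum of the primal system is globally stable. If every $xU_r'(x)$ is non-increasing, the optimum of the dual system is globally stable.*

**Proof.** We treat the two systems together. For the primal system let $z=x$, $s_r=x_r$ and $V_r=U_r$. For the dual system let $z=\mu$, $s_r=\nu_r$ and $V_r(s)=\int_1^sD_r$. Write the objective (3) as $\sum_rV_r(s_r)-C(z)$, and set

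$$f_r(s)=sV_r'(s),\qquad \Phi(z,w)=\sum_rw_r\log s_r-C(z).$$

In both cases $f_r$ is non-decreasing and $T_r-w_r$ has the sign of $f_r(s_r)-w_r$. Also $\dot z_i=m_i\,\partial\Phi/\partial z_i$, where $m_i=\kappa_ix_i$ for the primal system and $m_i=\kappa_i$ for the dual.

*Bounds.* By consistency and the monotonicity of $f_r$,

$$\min\Big\{w_r(0),f_r\big(\min_{[0,t]}s_r\big)\Big\}\le w_r(t)\le\max\Big\{w_r(0),f_r\big(\max_{[0,t]}s_r\big)\Big\}.\tag{12}$$

In the primal system, when $x_r$ first reaches a high level $X$ we have $\lambda_r\le\max\{w_r(0)/X,U_r'(X)\}$. For large $X$ this is less than $\sum_{j\in r}p_j(X)\le\nu_r$, giving the contradiction $\dot x_r<0$.

In the dual system, suppose $\mu_j$ is the first price to reach $X$. Every route through $j$ then has $x_r\le\max\{w_r(0)/X,|J|D_r(|J|X)\}$. For large $X$ this gives the contradiction $\dot\mu_j<0$. Thus $z$ is bounded above in both systems.

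When $s_r$ first reaches a low level $\theta$, we have $w_r/s_r\ge\min\{w_r(0)/\theta,V_r'(\theta)\}$, which tends to infinity as $\theta\to0$. This ratio is $\lambda_r$ in the primal system and $x_r$ in the dual, and in either case $\dot s_r>0$ for small $\theta$, again a contradiction. By (12), $s$ and $w$ stay in compact subsets of the positive orthant. So does $z$, as in the proof of Theorem 1.

*A Lyapunov function.* Choose a compact interval $\mathcal I\subset(0,\infty)$ whose interior contains each $s_r^*$ and the closure of the range of each $s_r(t)$. Define

$$\Psi_r(w)=\max_{\sigma\in\mathcal I}\{w\log\sigma-V_r(\sigma)\},\qquad \mathcal L(z,w)=\Phi(z,w)-\sum_r\Psi_r(w_r).$$

The expression being maximized has derivative $(w-f_r(\sigma))/\sigma$. Since $f_r$ is non-decreasing, for $s$ interior to $\mathcal I$ we have

$$w\log s-\Psi_r(w)\le V_r(s),\quad\text{with equality if and only if } w=f_r(s).\tag{13}$$

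Moreover, every maximizer lies below $s$ if $f_r(s)>w$, and above $s$ if $f_r(s)<w$.

The function $\Psi_r$ is Lipschitz. For almost every $t$ the derivative of $\Psi_r(w_r(t))$ is $\dot w_r\log\sigma_r$, for any maximizer $\sigma_r$ at time $t$, because $\Psi_r(w_r(\cdot))-w_r(\cdot)\log\sigma_r$ has a minimum at $t$. Hence, almost everywhere,

$$\dot{\mathcal L}=\sum_im_i\Big(\frac{\partial\Phi}{\partial z_i}\Big)^2+\sum_r|\dot w_r|\,\Big|\log\frac{s_r}{\sigma_r}\Big|\ge0.\tag{14}$$

By (13), $\mathcal L$ has a strict maximum at the optimum. Since (14) holds, with the same $\mathcal I$, along any trajectory while it is near the optimum, the optimum is stable.

*Convergence.* As $\mathcal L$ is bounded along the trajectory, (14) provides times $t_n\to\infty$ at which $\nabla_z\Phi\to0$. Passing to a subsequence, let the state at these times tend to $(\bar z,\bar w)$, and put $S=\{r:\bar w_r=f_r(\bar s_r)\}$.

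Consider nearby states with $w_r=\bar w_r$ for $r\notin S$. For these, (13) gives

$$\mathcal L(z,w)\le\sum_{r\in S}V_r(s_r)+\sum_{r\notin S}\big(\bar w_r\log s_r-\Psi_r(\bar w_r)\big)-C(z),\tag{15}$$

with equality exactly when $w_r=f_r(s_r)$ for all $r\in S$. The right hand side is strictly concave in $z$, and its gradient at $\bar z$ is $\nabla_z\Phi(\bar z,\bar w)=0$. Among these states, therefore, $(\bar z,\bar w)$ is the only maximizer of $\mathcal L$.

On any sufficiently small closed ball about $(\bar z,\bar w)$ we have $|\log(s_r/\sigma_r)|\ge c>0$ for all $r\notin S$. Indeed, if $f_r(\bar s_r)>\bar w_r$, choose $s'<\bar s_r$ interior to $\mathcal I$ with $f_r(s')>\bar w_r$; then $\sigma_r<s'$ throughout a small ball. The opposite case is similar.

Suppose that the trajectory does not converge to $(\bar z,\bar w)$. Then for some such ball and all large $n$ there is a first time $t_n'>t_n$ at which it meets the boundary. For $r\notin S$, (14) bounds $c\,|w_r(t_n')-w_r(t_n)|$ by the increase of $\mathcal L$ over $[t_n,t_n']$, which tends to zero. A limit point of the states at the times $t_n'$ thus lies on the boundary, has $w_r=\bar w_r$ for $r\notin S$, and has $\mathcal L=\mathcal L(\bar z,\bar w)$. This contradicts the uniqueness deduced from (15).

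So the trajectory converges. If some $r\notin S$, then $T_r-w_r$ has a non-zero limit, and $\int\gamma_r=\infty$ makes $w_r$ unbounded. Hence $S=R$, and $(\bar z,\bar w)$ is the optimum. □

## Instability

In this section we show that the monotonicity assumptions of Theorem 2 cannot be relaxed. We first construct an unstable linear system, and then find it within the linearization of a network.

### A linear system

Consider

$$F\dot u=v-Mu,\qquad \dot v=-\Gamma(t)(\varepsilon u+v),\tag{16}$$

where $F$ is a positive diagonal matrix, $M-I$ is symmetric and positive semi-definite, and $\Gamma(t)$ is diagonal, non-negative and periodic.

For $\varepsilon>1$, instability occurs in one dimension: with $M=1$, a long wait followed by a rapid revision multiplies $v$ by nearly $-\varepsilon$. For small $\varepsilon$ the effects of many revisions must be made to accumulate. We use the unboundedness of triangular truncation, as exhibited by the Hilbert matrix [13]; Oswald [14] used the same phenomenon in a worst case analysis of successive over-relaxation.

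**Lemma 2** *For every $\varepsilon>0$ there is a system (16), with $\Gamma$ piecewise constant, whose transition matrix over one period has spectral radius greater than one.*

**Proof.** Take integers $L>n\ge2$, and write $u=(a,b)$ with $a=(a_1,\dots,a_n)$ and $b=(b_{-L},\dots,b_L)$. For $1\le r\le n$ and $|i|\le L$ let

$$B_{ri}=\frac1{\pi(i-r+\frac12)},\qquad M=\begin{pmatrix}2I&-B\\-B^T&2I+\frac12B^TB\end{pmatrix}.$$

We have $\sum_{i\in\mathbb Z}(i+\frac12)^{-2}=\pi^2$ and, for $s<r$,

$$B_{ri}B_{si}=\frac1{\pi^2(r-s)}\Big(\frac1{i-r+\frac12}-\frac1{i-s+\frac12}\Big).\tag{17}$$

The rows of $B$, extended to all $i\in\mathbb Z$, are therefore orthonormal. Hence $\|B\|\le1$ and $M-I$ is positive semi-definite.

For $1\le k\le L+1$, call the coordinates $a$ and $b_i$, $i<k$, *$k$-fast*, and let $B_k$ consist of the columns $i<k$ of $B$. In the principal submatrix of $M$ on the $k$-fast coordinates, the Schur complement of the $a$-block is $2I$. The $a$-block of the inverse of this submatrix is thus

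$$S_k=\tfrac12I+\tfrac18B_kB_k^T.$$

As $L\to\infty$ with $n$ fixed, the sums of (17) telescope, and for $s<r$

$$S_{L+1}\to\tfrac58I,\qquad (S_r)_{rs}\to-\rho_{r-s},\qquad\text{where}\quad\rho_d=\frac1{8\pi^2d}\sum_{i=0}^{d-1}\frac1{i+\frac12}\ge\frac1{4\pi^2d}.\tag{18}$$

Let the entry of $F$ be 1 for each $a_r$ and $\Lambda^{2\max\{i,0\}}$ for $b_i$, where $\Lambda$ is large. We use two linear operations, each a limit of transition matrices of (16).

*Revision $r$* replaces the component $v_r$ of $v$ paired with $a_r$ by $-\varepsilon a_r$, and changes nothing else. To approximate it, set the corresponding entry of $\Gamma$ to $K/\delta$, and the others to zero, for a time $\delta$. Let $\delta\to0$ and then $K\to\infty$.

*Wait $k$* resets the $k$-fast coordinates of $u$ so that the corresponding coordinates of $\phi=v-Mu$ vanish, and changes nothing else. To approximate it, set $\Gamma=0$ for a time $\tau=\Lambda^{2k-1}$. During this time

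$$\frac d{dt}\phi^TM^{-1}\phi=-2\phi^TF^{-1}\phi,\qquad \frac d{dt}\phi^TF^{-1}\phi=-2\dot u^TM\dot u\le0.$$

So $\phi$ is bounded uniformly in $\Lambda$, and at the end $\tau\phi^TF^{-1}\phi=O(1)$. The $k$-fast coordinates of $\phi$ are then $O(\Lambda^{-1/2})$, while the other coordinates of $u$ have moved by $O(\Lambda^{-1})$. Letting $\Lambda\to\infty$ gives the operation.

Call a state *at rest* if $Mu=v$ and the components of $v$ paired with $b$ vanish. Such states are parametrized by the remaining components, $v\in\mathbb R^n$. Starting at rest at $v^0$, suppose that revisions have changed $v$ by $d$, and that we have just performed wait $k$, all earlier waits having smaller indices. Only the $k$-fast coordinates of $u$ have moved, and so

$$a=S_{L+1}v^0+S_kd.\tag{19}$$

We now define two maps from states at rest to states at rest, and use (18) and (19) to compute their limits as $L\to\infty$. Put $\beta=5\varepsilon/8$.

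The first map performs revision 1, then wait $r$ and revision $r$ for $r=2,\dots,n$, and finally wait $L+1$. In the limit the changes satisfy

$$d_r=-(1+\beta)v_r^0+\varepsilon\sum_{s<r}\rho_{r-s}d_s.$$

The limiting matrix $G$ is thus lower triangular, with diagonal entries $-\beta$, and $G_{n1}=-(1+\beta)e_n$, where

$$e_1=1,\qquad e_r=\varepsilon\sum_{s<r}\rho_{r-s}e_s\quad(r\ge2).$$

All the $e_r$ are positive. By (18) there is an $\ell$, depending only on $\varepsilon$, with $\varepsilon(\rho_1+\dots+\rho_\ell)\ge2$. Then $e_r\ge2\min\{e_{r-\ell},\dots,e_{r-1}\}$ for $r>\ell$. By induction $e_r\ge c\,2^{r/\ell}$, with $c>0$ independent of $n$.

The second map performs revision $n$, wait $n$, revision 1 and wait $L+1$. Its limiting matrix $G'$ has diagonal $(-\beta,1,\dots,1,-\beta)$ and one other non-zero entry, $G'_{1n}=-\varepsilon(1+\beta)\rho_{n-1}$. Therefore

$$\operatorname{tr}(G'G)=2\beta^2-(n-2)\beta+\varepsilon(1+\beta)^2\rho_{n-1}e_n.$$

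This exceeds $n$ for large $n$, and then $G'G$ has spectral radius greater than one.

Fix such an $n$. By continuity of the spectral radius, the inequality persists for large finite $L$. It then holds for the composition of the operations on the whole state space, of which the states at rest form an invariant subspace. Finally choose $\Lambda$ large, and then approximate the finitely many revisions closely enough. Repeating the resulting schedule periodically gives $\Gamma$. □

### Unstable networks

A *rescaled copy* of $U$ is a function $cU(x/d)$ with $c,d>0$.

**Theorem 3** *Fix one of the three rules. Let the utility $U$ be twice continuously differentiable with $U''<0$, and let $\alpha_0=-x_0U''(x_0)/U'(x_0)$ for some $x_0>0$. Consider the primal system if $\alpha_0>1$, and the dual system if $\alpha_0<1$. There exist a network, with all gains equal to one and all utilities rescaled copies of $U$, and smooth, positive, periodic speeds, for which the optimum is unstable. Moreover, the initial states whose trajectories converge to the optimum form a set of Lebesgue measure zero.*

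**Proof.** Rescale so that $x_0=1$ and $U'(1)=1$. A user with utility $\nu dU(x/d)$ demands rate $d$ at price $\nu$, and has curvature $\alpha_0$ there. We may thus prescribe each user's rate and route price at the optimum.

*The users.* Let $\xi,\zeta,\eta$ be the relative perturbations of $x,\lambda,w$ from the optimum, so that $\eta=\xi+\zeta$ to first order. The linear part of $U'(x)/\lambda-1$ is $-(\alpha_0\xi+\zeta)$, and that of $D(\lambda)/x-1$ is the same divided by $\alpha_0$. Near the optimum the cautious rule coincides with one of the other two, because $\log(U'(x)/\lambda)$ divided by $\log(D(\lambda)/x)$, when defined, is a quotient (5) close to $\alpha_0\ne1$. After absorbing a positive constant into the speed, the linearization of (4) can be written in either of the forms

$$\dot\eta=-\gamma(t)\big((\alpha_0-1)\xi+\eta\big),\qquad \dot\eta=-\gamma(t)\big((1/\alpha_0-1)\zeta+\eta\big).\tag{20}$$

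Take $F,M,\Gamma$ from Lemma 2, with $\varepsilon=\alpha_0-1$ for the primal system and $\varepsilon=1/\alpha_0-1$ for the dual. Let $i$ index the coordinates of $u$.

*An incidence structure.* Finite sums $H=\sum_k\theta_kh_kh_k^T$, with $\theta_k>0$ and $h_k$ non-zero integer vectors, are dense among positive semi-definite matrices. The conclusion of Lemma 2 survives small changes in $M$, so we may assume that

$$M=I+F^{1/2}HF^{1/2}$$

with $H$ of this form. Let $m=\max_{k,i}|h_{ki}|$. Introduce *points* $(i,\tau,l)$, with $\tau=\pm1$ and $l\in\mathbb Z/m\mathbb Z$. For each $k$, each $\sigma=\pm1$ and each $l$, introduce the *block*

$$E(k,\sigma,l)=\big\{(i,\ \sigma\operatorname{sgn}h_{ki},\ l+l'):h_{ki}\ne0,\ 1\le l'\le|h_{ki}|\big\}.$$

Blocks with different labels are counted separately.

Suppose that each point $(i,\tau,l)$ carries the value $\tau\chi_i$. The sum over $E(k,\sigma,l)$ is then $\sigma h_k^T\chi$. The point $(i,\tau,l)$ belongs to exactly $|h_{ki}|$ blocks of type $k$, all with $\sigma=\tau\operatorname{sgn}h_{ki}$. If each block carries $\theta_k$ times its sum, the total over the blocks containing this point is therefore

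$$\tau\sum_k\theta_kh_{ki}\,h_k^T\chi=\tau(H\chi)_i.\tag{21}$$

*The primal network.* Make each point a user and each block a resource. User $(i,\tau,l)$ has speed $\Gamma_{ii}(t)$, and is to have rate 1 and route price $1/F_{ii}$ at the optimum. Give a block $E$ of type $k$ the price function

$$p(y)=\delta\,(y/|E|)^{\theta_k|E|/\delta},$$

which has value $\delta$ and slope $\theta_k$ at its load $|E|$. For small $\delta$ these prices total less than $1/F_{ii}$ on each route. Make up the difference with a private resource of constant price for each user.

By (21), the linearized system preserves the subspace on which user $(i,\tau,l)$ has perturbations $\tau\xi_i$ and $\tau\eta_i$. On this subspace (1) becomes

$$\dot\xi=F^{-1}(\eta-\xi)-H\xi.$$

Together with the first form of (20), this is (16) for $u=F^{-1/2}\xi$ and $v=F^{-1/2}\eta$.

*The dual network.* Now make each point a resource, with price $F_{ii}$ at the optimum. Give it a user of its own, with rate 1 and speed $\Gamma_{ii}(t)$, whose route is that resource alone. Make each block the route of a further user, with speed zero and rate $\theta_k$ times its route price. Choose each $q_j$ to be a positive multiple of a positive power, with value equal to the load and slope $\delta>0$ at the optimum.

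Consider the subspace on which resource $(i,\tau,l)$ has relative price perturbation $\tau\zeta_i$, its own user has payment perturbation $\tau\eta_i$, and the other payments are unperturbed. By (21) it is invariant, and on it (2) becomes

$$F\dot\zeta=\eta-\zeta-(H+\delta I)F\zeta.$$

Together with the second form of (20), this is (16) for $u=F^{1/2}\zeta$ and $v=F^{1/2}\eta$, with $M+\delta F$ in place of $M$. Take $\delta$ small enough to preserve the conclusion of Lemma 2.

*The nonlinear system.* In both networks the full linearization has a period matrix with an eigenvalue outside the unit circle. This matrix depends continuously on the speeds in the $L^1$ norm over a period, so we may make all the speeds smooth and positive.

We use the centre-stable manifold theorem ([15], Theorem III.7) in the following form. Near a fixed point of a $C^1$ local diffeomorphism, the points whose forward orbits stay in a sufficiently small neighbourhood lie on a $C^1$ manifold, whose dimension is the number of eigenvalues of the derivative in the closed unit disc. For our period map this manifold has measure zero, so the optimum is unstable.

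Any trajectory converging to the optimum lies on the manifold at some multiple of the period. The vector field is locally Lipschitz, so its backward flow preserves null sets. The initial states of such trajectories therefore lie in a countable union of null sets. □

Theorems 2 and 3 together characterize the twice continuously differentiable utilities with $U''<0$ whose rescaled copies give stability on every network at all speeds with infinite integrals. For the primal algorithm $xU'(x)$ must be non-decreasing, and for the dual algorithm non-increasing. Only logarithmic utilities have both properties.

## Examples

Suppose that $U_r'(x)=c_rx^{-\alpha}$. The cautious rule is then the marginal value rule if $\alpha\le1$, and the best response rule if $\alpha\ge1$. The table shows when cautious users give global stability on every network.

| Speeds | Primal algorithm | Dual algorithm |
|---|---|---|
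| Positive constants | all $\alpha$ | all $\alpha$ |
| Each between positive bounds of ratio at most $\max\{\alpha,1\}/\lvert\alpha-1\rvert$ | all $\alpha$ | all $\alpha$ |
| Arbitrary, with infinite integrals | exactly $\alpha\le1$ | exactly $\alpha\ge1$ |

The first two rows remain valid if $\alpha$ differs between users. At constant speeds a user may also follow best response whenever $\alpha\ge\frac12$, and the marginal value rule whenever $\alpha\le2$.

Consider $\alpha=2$, the value often used to model TCP, with users following best response. The dual algorithm converges however they time their adaptation. The primal algorithm converges if each user's speed varies by a factor of at most two, but on some networks it is destabilized by larger periodic variations.

## Concluding remarks

The global stability of the primal and dual algorithms does not require users to be much slower, or much faster, than the network. With the cautious rule it holds at all constant speeds. When timing is unrestricted the two algorithms differ: the primal algorithm is safe when spending falls as the price rises, and the dual algorithm when spending rises with the price.

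The networks constructed for Theorem 3 are very large, and their speeds vary widely. They rule out a general guarantee, but do not show that instability is typical. We have not determined the largest variation in speed that could replace (9), nor whether best response at constant speeds is globally stable for every mixture of utilities. The combined effect of gradual adaptation with propagation delays, noise or routing choices also remains to be studied.
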